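\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\newcommand{\zs}{z_{\mathrm s}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{The Exact Price of Constraint Satisfaction in\\ Policy Learning with SDP Formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the cost of learning a state-feedback policy specified by a semidefinite program (SDP) when, with probability $1-\delta$, every deployed decision must satisfy the SDP constraints of the true, unknown plant. We consider linear plants with standard Gaussian noise and a known horizon $T$. The SDP has a compact domain, its constraints certify stability, and each constraint contains the plant through at most one block $AX+BY$ and its transpose. A strictly feasible point, its margin, and a bound on the plant norm are known. Uniqueness of the solution, strict complementarity, nondegeneracy, and persistency of excitation are not assumed. For $\log2\le\log(1/\delta)\le T^{1/5}$, we give an algorithm that uses no probing noise, solves $O(\log T)$ SDPs, and has regret $O(\sqrt{T\log(1/\delta)})$ in the SDP objective. If moreover $\delta\to0$, a second algorithm, not claimed to be computationally efficient, has regret $(\Gamma+o_p(1))\sqrt{2T\log(1/\delta)}$, where $\Gamma$ is computed from the primal and dual solution sets. This constant is optimal at each individual plant among learners with slowly varying decisions, vanishing probing power, and bounded empirical fourth moments of the state. We evaluate $\Gamma$ in closed form for LQR and reduce it to an experiment design problem for $\mathcal H_\infty$ control.
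\end{abstract}

\section{Introduction}

A feasible point of a control SDP contains both a feedback gain and a certificate, such as a Lyapunov matrix, an $\mathcal H_\infty$ bound, or an invariant ellipsoid. When the SDP is built from noisy data, the certificate refers to an estimated plant. Making it valid for the real plant requires a margin, and the margin costs performance. Closed-loop data allow the margin to shrink. We ask how small its cumulative cost can be.

\subsection{Literature review}

Data-dependent linear matrix inequalities (LMIs) are a standard route from trajectories to controllers \cite{depersis}. Petersen's lemma and the matrix S-lemma make them robust over an ellipsoid of plants \cite{petersen,vanwaarde,bisoffi}, and \cite{umenberger} plans a sequence of robust LQR policies using predicted information. These works show how to certify a controller, but not that the resulting loss is statistically unavoidable.

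Our starting point is the work of Wang, Zhao, and D\"orfler \cite{source}, who treat a general control SDP as the object to be learned and track its solution by one primal-dual iteration per sample. Their Corollary~1 enforces the constraints of the true plant through a tightening that dominates the tracking error and the Sim-to-Real Gap, a measure of the full model error. That result is local, and it assumes persistent excitation, strict complementarity, and primal-dual nondegeneracy. It does not address the least possible cost of tightening or the cost of probing. A rough count shows why this matters: probing energy $\mathcal E$ gives a model error of order $\mathcal E^{-1/2}$, and $\mathcal E+T\mathcal E^{-1/2}$ is at least of order $T^{2/3}$.

Regret of order $\sqrt T$, up to logarithms, is known for unconstrained LQR \cite{cohen,simchowitz} and for convex stage costs \cite{plevrakis}. For constrained LQR, the rate $\tilde O(T^{2/3})$ of \cite{li} was followed by $\tilde O(\sqrt T)$ for scalar systems \cite{schiffer} and, in the closest earlier result, for multivariable systems with chance constraints \cite{hutchinson26}. These papers constrain the trajectory, whereas we follow \cite{source} in constraining the SDP decision. To our knowledge, no earlier work gives square-root regret for general SDP specifications under the true constraints, or the optimal leading constant in any of these constrained settings.

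Several of our tools are borrowed. Elimination with barycentric spanners \cite{awerbuch} was used for control in \cite{plevrakis}, and scaling toward a safe point appears in \cite{hutchinson24,hutchinson26}. Guessing first and verifying afterwards is an idea from pure exploration \cite{karnin}, and our test is a split likelihood ratio \cite{wasserman}. The lower bound uses a change of measure in the tradition of \cite{lai,garivier}.

\subsection{Contributions}

All results assume standard Gaussian noise, a known horizon, the SDP structure \eqref{eq:sdp}, a stability certificate, and a safe starting point (Assumptions~\ref{as:stab} and~\ref{as:seed}), with $\log2\le\log(1/\delta)\le T^{1/5}$.
\begin{itemize}
\item We give a learner without probing noise that, with probability $1-\delta$, satisfies the true constraints at all times, keeps the closed loop stable, and has regret $O(\sqrt{T\log(1/\delta)})$. The bound has no further factor $\log T$ and holds for degenerate SDPs (Theorem~\ref{th:rate}).
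\item For $\delta\to0$ we prove the lower bound $(\Gamma-o_p(1))\sqrt{2T\log(1/\delta)}$ at each individual plant. It applies to safe learners with slowly varying decisions, vanishing probing power, and bounded empirical fourth moments (Theorem~\ref{th:lower}).
\item One learner attains this constant at every plant in the class (Theorem~\ref{th:exact}). It solves a planning problem for which we claim no efficient method.
\item We evaluate $\Gamma$ for LQR, and show for $\mathcal H_\infty$ control that it is the value of an experiment design problem over the optimal gains.
\end{itemize}
Regret is measured in the SDP objective, as in the theorems of \cite{source}. For LQR and $\mathcal H_\infty$ control this objective is a certified bound on the performance of the gain. Our upper bounds therefore also cover that performance, while the lower bound concerns the certified value.

Section~\ref{sec:problem} states the problem, Section~\ref{sec:alg} the algorithms, and Section~\ref{sec:analysis} the theorems. Section~\ref{sec:examples} treats examples. The lemmas, theorems, and corollary are proved in the Appendix.

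\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\dagger$ for the pseudoinverse. For $V\succeq0$, let $\|\Delta\|_V:=\|\Delta V^{1/2}\|_F$. The symbols $O_p$ and $o_p$ refer to $T\to\infty$. Unless stated otherwise, $C$ denotes a constant that depends only on the known problem data and may change from line to line.

\section{Problem Formulation}\label{sec:problem}

The plant is
\begin{equation}
x_{t+1}=Ax_t+Bu_t+w_t=\theta\varphi_t+w_t,\qquad x_0=0,\quad t=0,\dots,T-1.
\end{equation}
Here $\theta=[A\ \ B]\in\mathbb R^{n\times(n+m)}$ is unknown, $\varphi_t=(x_t;u_t)$, and the $w_t$ are independent $\mathcal N(0,I_n)$.

\subsection{The SDP Specification}
The design problem is
\begin{equation}\label{eq:sdp}
\begin{aligned}
f^*=\min_{z\in\cZ}\ &c^\top z\\
\text{subject to }\ &F_i(\theta;z):=G_i(z)+L_i\theta Z(z)R_i+(L_i\theta Z(z)R_i)^\top\succeq0,\quad i=1,\dots,l.
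\end{aligned}
\end{equation}
The set $\cZ\subset\mathbb R^N$ is compact and is described by LMIs that do not involve $\theta$. The maps $G_i$ and $Z(z)=(X(z);Y(z))$ are affine, with $G_i$ and $X\in\mathbb R^{n\times n}$ symmetric, so that $\theta Z=AX+BY$. Everything except $\theta$ is known. Put
\[
F=\operatorname{diag}(F_1,\dots,F_l),\qquad K(z)=Y(z)X(z)^{-1},\qquad A_z=A+BK(z).
\]
We call $z\in\cZ$ \emph{feasible for $\theta'$} if $F(\theta';z)\succeq0$, and simply \emph{feasible} when $\theta'=\theta$.

\begin{assumption}[Stability Certificate]\label{as:stab}
We have $X(z)\succ0$ on $\cZ$. There is a known $\lambda\in(0,1)$ such that, whenever $z$ is feasible for $\theta'=[A'\ \ B']$,
\[
(A'+B'K(z))X(z)(A'+B'K(z))^\top\preceq\lambda^2X(z).
\]
\end{assumption}

\begin{assumption}[Safe Start]\label{as:seed}
A point $\zs\in\cZ$ and numbers $\mu,M>0$ are known such that $\theta$ belongs to the open set $\Theta:=\{\theta':\|\theta'\|<M,\ F(\theta';\zs)\succ\mu I\}$.
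\end{assumption}

Section~\ref{sec:examples} checks Assumption~\ref{as:stab} in examples. Some prior knowledge, as in Assumption~\ref{as:seed}, is needed because the first decision is made without data.

\subsection{Safe Policy Learning}
A learner knows $T$ and $\delta$. From $x_0,\dots,x_t$, its past actions, and possibly an independent random seed, it chooses $z_t\in\cZ$ and a probing signal $e_t$. It then applies $u_t=K(z_t)x_t+e_t$. Define
\[
\Reg_T:=\sum_{t<T}(c^\top z_t-f^*),\qquad \beta:=\sqrt{2\log(1/\delta)}.
\]
Throughout the paper,
\begin{equation}\label{eq:range}
\log2\le\log(1/\delta)\le T^{1/5}.
\end{equation}

\begin{definition}[Safe and Steady Learners]
A learner is \emph{$\delta$-safe} if, for every $\theta\in\Theta$, all of $z_0,\dots,z_{T-1}$ are feasible with probability at least $1-\delta$. A sequence of learners indexed by $T$ is \emph{steady at $\theta$} if, under $\theta$,
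\[
\sum_{t<T-1}\|z_{t+1}-z_t\|+\sum_{t<T}\|e_t\|^2=o_p(T),\qquad \sum_{t\le T}\|x_t\|^4=O_p(T).
\]
\end{definition}

The regret charges nothing for probing or for transients caused by rapid switching. Steadiness prevents a learner from using these as an unlimited source of free information.

\begin{problem}
Find the smallest regret that $\delta$-safe steady learners can have at a given plant, and attain it without knowing the plant.
\end{problem}

\section{Safe Policy Learning Algorithms}\label{sec:alg}

Both algorithms use $e_t=0$ and hold each decision over an interval, called a \emph{block}. They use constants $C_0,C_1,T_0$, fixed in the Appendix, that depend only on the known data. For $T<T_0$ they hold $\zs$ throughout. All selection problems below are semialgebraic, so the choices can be made measurably.

Let $\kappa:=(1+\max_{z,z'\in\cZ}c^\top(z-z'))/\mu$. Define a penalized cost and a shift toward the safe point:
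\[
\Psi(\theta';z):=c^\top z+2\kappa\max\{0,-\lambda_{\min}(F(\theta';z))\},\qquad
\cS_g(z):=\frac{\mu z+g\zs}{\mu+g}.
\]
Fix $g_0\ge\mu+2\max\{\|F(\theta';z)\|:\|\theta'\|\le M,\ z\in\cZ\}$.

A \emph{spanner} of a compact convex set $\cC\subset\mathbb R^N$ is a list $y_0,\dots,y_N\in\cC$ such that every point of $\cC$ is an affine combination of the list with coefficients in $[-2,2]$. A spanner can be computed with $\mathrm{poly}(N)$ linear optimizations over $\cC$, by applying \cite{awerbuch} to $\{1\}\times\cC$ in its linear span.

\begin{algorithm}[ht]
\caption{Safe Elimination with Budget $T_1$}\label{al:one}
\begin{algorithmic}[1]
\State Put $\cC_0=\cZ$ and $\ell_k=2^k\lceil\sqrt T\rceil$. Let $\bar k$ be the largest $k$ with $(N+1)(\ell_0+\dots+\ell_k)\le T_1$.
\State Put $q_k=\log((N+1)/\delta)+3+\bar k-k$ and $\varepsilon_k=C_0\sqrt{q_k/\ell_k}$.
\For{phase $k=0,\dots,\bar k$}
\State Compute a spanner $y_0,\dots,y_N$ of $\cC_k$. Hold each $\cS_{g_k}(y_j)$ for $\ell_k$ steps.
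\State Let $\hat\theta_k$ be the minimum-norm least-squares estimate from the data of phases $0$ and $k$.
\State Put $\cC_{k+1}=\{z\in\cC_k:\Psi(\hat\theta_k;z)\le\min_{\cC_k}\Psi(\hat\theta_k;\cdot)+4\kappa\varepsilon_k\}$ and $g_{k+1}=8\varepsilon_k$.
\EndFor
\State Choose $z_{\mathrm f}\in\cS_{g_{\bar k+1}}(\cC_{\bar k+1})$ and hold it until time $T$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{al:one} rests on the fact that running $K(z)$ without probing reveals $A_z$, and hence $\theta Z(z)=A_zX(z)$. This quantity is affine in $z$, so estimating it at $N+1$ points controls it on the whole candidate set. Each $\cC_k$ is described by LMIs.

The second algorithm uses elimination only for a vanishing fraction of the horizon. It then plans the cheapest sequence of decisions that it expects the future data to certify. For feasible $z$, define the stationary covariances
\begin{equation}\label{eq:phi}
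\Sigma(z):=\sum_{j\ge0}A_z^j(A_z^j)^\top,\qquad \Omega(z):=X(z)^{-1}\Sigma(z)X(z)^{-1},\qquad \Phi(z):=Z(z)\Omega(z)Z(z)^\top.
\end{equation}
Thus $\Phi(z)$ is the stationary covariance of $\varphi_t$ under the gain $K(z)$. A tilde indicates the same quantity for an estimate $\tilde\theta$.

\begin{algorithm}[ht]
\caption{Plan and Verify}\label{al:two}
\begin{algorithmic}[1]
\State Run the loop of Algorithm~\ref{al:one} with $T_1=T/\beta$, ending at time $t_1$. Put $\tilde\theta=\hat\theta_{\bar k}$ and compute $z_{\mathrm f}$.
\State Cut the remaining time into blocks of length $\ell=\lceil T/\beta\rceil$, the last possibly shorter. Put
\[
\cP=(1-T^{-1/4})\cC_{\bar k}+T^{-1/4}\cZ,\qquad
\tilde\Theta=\Big\{\theta':\sup_{z\in\cP}\|(\theta'-\tilde\theta)Z(z)\|_F\le C_1\beta/\sqrt\ell\Big\}.
\]
\State Call a blockwise constant sequence $(z_t)_{t_1\le t<T}$ in $\cP$ \emph{admissible} if, at each block start $t$, the decision $z_t$ is feasible for every plant in
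\[
\tilde\cU_t=\{\theta'\in\tilde\Theta:\|\theta'-\tilde\theta\|_{\tilde V_t}\le\beta+\beta^{3/4}\},\qquad \tilde V_t=\textstyle\sum_{r=t_1}^{t-1}\tilde\Phi(z_r).
\]
\State Choose an admissible plan that minimizes $\sum_tc^\top z_t$ to within $1$.
\State At each block start $t$, put $\mathrm{RSS}_t(\theta')=\sum_{r=t_1}^{t-1}\|x_{r+1}-\theta'\varphi_r\|^2$. Deploy the planned decision if it is feasible for every plant in
\[
\cU_t=\{\theta'\in\tilde\Theta:\mathrm{RSS}_t(\theta')-\mathrm{RSS}_t(\tilde\theta)\le2\log(2/\delta)\}.
\]
\State If there is no admissible plan, or a test fails, hold $z_{\mathrm f}$ until time $T$.
\end{algorithmic}
\end{algorithm}

Since $\tilde\theta\in\tilde\cU_t$, each decision of an admissible plan is feasible for $\tilde\theta$. Hence $\tilde V_t$ is well defined, block by block.

\section{Regret Analysis}\label{sec:analysis}

Let $\cZ^*$ be the solution set of \eqref{eq:sdp}. The dual solution set is
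\[
\cD:=\{\Lambda=\operatorname{diag}(\Lambda_i)\succeq0:\ c^\top z-f^*\ge\langle\Lambda,F(\theta;z)\rangle\ \text{ for all }z\in\cZ\}.
\]
By Slater's condition, $\cD$ is nonempty, compact, and convex. Taking $z=\zs$ shows that $\Tr\Lambda\le\kappa$ on $\cD$.

\begin{lemma}[Safe Shift]\label{lem:shift}
Under Assumption~\ref{as:seed}, $\Psi(\theta;z)\ge f^*$ on $\cZ$, with equality on $\cZ^*$. If $\Psi(\theta;z)\le f^*+\kappa g$, then $\cS_g(z)$ is feasible and $c^\top\cS_g(z)\le f^*+2\kappa g$.
\end{lemma}

\subsection{A Uniform Bound}

\begin{theorem}\label{th:rate}
Let Assumptions~\ref{as:stab} and~\ref{as:seed} and \eqref{eq:range} hold. There is a constant $C$, depending only on the known data, such that for every $\theta\in\Theta$, Algorithm~\ref{al:one} with $T_1=T$ has the following properties with probability at least $1-\delta$. Every $z_t$ is feasible, and
\[
\Reg_T\le C\sqrt{T\log(1/\delta)},\qquad
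\|x_t\|\le C\sum_{r<t}\Big(\frac{1+\lambda}2\Big)^{t-1-r}\|w_r\|\quad(t\le T).
\]
The algorithm changes its gain $O(N\log T)$ times and solves $\mathrm{poly}(N)\log T$ SDPs.
\end{theorem}

\subsection{The Exact Price of Constraint Tightening}

The next definition prices one decision, and then a schedule of optimal decisions whose data accumulate over time.

\begin{definition}[Certification Price]
For $z\in\cZ$ and $V\succ0$, let
\[
\pi(z,V):=\max_{\Lambda\in\cD}\ 2\sum_{i=1}^l\|L_i^\top\Lambda_i^{1/2}\|_F\,\|V^{-1/2}Z(z)R_i\Lambda_i^{1/2}\|_F.
\]
With $\zeta$ ranging over step functions from $[0,1]$ to $\cZ^*$, let
\begin{equation}\label{eq:gamma}
\Gamma_\eta:=\inf_\zeta\int_0^1\pi\Big(\zeta(s),\ \eta I+\int_0^s\Phi(\zeta(r))\,dr\Big)ds,\qquad \Gamma=\Gamma(\theta):=\lim_{\eta\downarrow0}\Gamma_\eta.
\end{equation}
\end{definition}

The function $\pi$ is continuous. In $V$ it is nonincreasing and homogeneous of degree $-1/2$, so $\Gamma_\eta$ increases to $\Gamma$. Since $Z$ has full column rank,
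\begin{equation}\label{eq:limit}
Z^\top(\eta I+Z\Omega Z^\top)^{-1}Z\ \uparrow\ \Omega^{-1}=X\Sigma^{-1}X\qquad\text{as }\eta\downarrow0.
\end{equation}
A constant $\zeta$ therefore gives an integrand of order at most $s^{-1/2}$, and $\Gamma<\infty$.

The following lemma shows that $\pi$ is the first-order cost of being feasible for an ellipsoid of plants. It is a dual form of Petersen's lemma.

\begin{lemma}[Price of Robustness]\label{lem:price}
Let Assumption~\ref{as:seed} hold and let $V\succ0$.
\begin{enumerate}
\item[(a)] Let $z\in\cZ$ and $r,\rho\ge0$. If $F(\theta+\Delta;z)\succeq-\rho I$ whenever $\|\Delta\|_V\le r$, then $c^\top z-f^*\ge r\,\pi(z,V)-\kappa\rho$.
\item[(b)] For $y\in\cZ^*$ and $\epsilon>0$, there are $E\succeq0$, $z'\in\cZ$, and $a>0$ such that $F(\theta+\Delta;y)\succeq-\|\Delta\|_VE$ for all $\Delta$, and
\[
F(\theta;z')\succeq a(E+\epsilon I),\qquad c^\top z'-f^*\le a\big(\pi(y,V)+(\kappa+2)\epsilon\big).
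\]
\end{enumerate}
\end{lemma}

\begin{theorem}[Lower Bound]\label{th:lower}
Let Assumptions~\ref{as:stab} and~\ref{as:seed} hold, and let $\delta=\delta_T\to0$ satisfy \eqref{eq:range}. Fix $\theta\in\Theta$. Every sequence of $\delta_T$-safe learners that is steady at $\theta$ satisfies, for each $\epsilon>0$,
\[
\mathbb P_\theta\Big(\Reg_T\ge(\Gamma(\theta)-\epsilon)\sqrt{2T\log(1/\delta_T)}\Big)\to1.
\]
\end{theorem}

\begin{theorem}[Attainment]\label{th:exact}
Let Assumptions~\ref{as:stab} and~\ref{as:seed} hold, and let $\delta=\delta_T\to0$ satisfy \eqref{eq:range}. Algorithm~\ref{al:two} is $\delta_T$-safe. At every $\theta\in\Theta$ it is steady, and
\[
\frac{\Reg_T}{\sqrt{2T\log(1/\delta_T)}}\ \longrightarrow\ \Gamma(\theta)\qquad\text{in probability}.
\]
\end{theorem}

Theorem~\ref{th:lower} covers learners tailored to one particular $\theta$, as long as they remain safe on $\Theta$. By Theorem~\ref{th:exact}, such tailoring gains nothing at this order. The leading term is thus entirely the cost of certifying decisions, and the cost of finding them is $o_p(\beta\sqrt T)$.

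The variational problem \eqref{eq:gamma} often reduces to a static one.

\begin{corollary}\label{cor:closed}
Let Assumptions~\ref{as:stab} and~\ref{as:seed} hold. Suppose that, for all $\Lambda\in\cD$ and all $i$, the matrix $Z(z)R_i\Lambda_i$ is the same for all $z\in\cZ^*$. Then, for any $z^*\in\cZ^*$,
\begin{equation}\label{eq:design}
\Gamma=2\lim_{\eta\downarrow0}\ \min_{V\in\operatorname{conv}\Phi(\cZ^*)}\pi(z^*,\eta I+V).
\end{equation}
In particular, if $\cZ^*=\{z^*\}$, then
\begin{equation}\label{eq:unique}
\Gamma=4\max_{\Lambda\in\cD}\sum_i\|L_i^\top\Lambda_i^{1/2}\|_F\,\|\Sigma(z^*)^{-1/2}X(z^*)R_i\Lambda_i^{1/2}\|_F.
\end{equation}
\end{corollary}

\section{Examples}\label{sec:examples}

We revisit the three applications of \cite{source}, with Assumption~\ref{as:seed} in force and weights $Q_x,Q_u\succ0$.

\subsection{The LQR Problem}
Take $z=(X,Y,S)$, the cost $\Tr(Q_xX)+\Tr(Q_uS)$, and
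\[
F=\begin{bmatrix}X-I&\theta Z\\ \star&X\end{bmatrix},\qquad
\cZ=\Big\{z:\ X\succeq\tfrac12I,\ \begin{bmatrix}S&Y\\Y^\top&X\end{bmatrix}\succeq0,\ c^\top z\le\bar c\Big\}.
\]
Feasibility gives $A_zXA_z^\top\preceq X-I$, so Assumption~\ref{as:stab} holds. Let $P$ be the stabilizing Riccati solution, $K^*$ the optimal gain, $A_*=A+BK^*$, and $\Sigma_*$ the stationary state covariance. Put $U=(I;-A_*^\top)$ and $\Lambda=UPU^\top$. With $K=K(z)$, the Riccati equation gives
\[
c^\top z-\Tr P-\langle\Lambda,F\rangle=\Tr\big(Q_u(S-KXK^\top)\big)+\Tr\big((K-K^*)^\top Q_u(K-K^*)X\big).
\]
At $\zs$ this shows $\bar c>\Tr P$. It also shows that $\Lambda\in\cD$ and that the only solution is $z^*=(\Sigma_*,K^*\Sigma_*,K^*\Sigma_*K^{*\top})$.

Any dual solution annihilates $F(\theta;z^*)$, so it has the form $UP'U^\top$. Varying $X$ with $K=K^*$ and $S=K^*XK^{*\top}$ yields $P'=Q_x+K^{*\top}Q_uK^*+A_*^\top P'A_*$, whence $P'=P$. Formula \eqref{eq:unique} becomes
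\[
\Gamma=4\sqrt{\Tr(P)\,\Tr\big(P(\Sigma_*-I)\big)}.
\]
This is positive unless $A_*=0$.

\subsection{$\mathcal H_\infty$ Control}
Take $z=(X,Y,\gamma)$, the cost $\gamma$, and
\[
F=\begin{bmatrix}X&(\theta Z)^\top&Z^\top Q^{1/2}&0\\ \theta Z&X&0&I\\ Q^{1/2}Z&0&\gamma I&0\\0&I&0&\gamma I\end{bmatrix},\qquad Q=\operatorname{diag}(Q_x,Q_u).
\]
Define $\cZ$ by $\gamma\le\bar\gamma$ and positive semidefiniteness of the principal submatrices on blocks $(1,3)$ and $(2,4)$. These conditions give $I/\bar\gamma\preceq X\preceq\bar\gamma Q_x^{-1}$ and a bound on $Y$. Feasibility gives $A_zXA_z^\top\preceq X-I/\bar\gamma$, so Assumption~\ref{as:stab} holds.

For $z\in\cZ^*$ and $\Lambda\in\cD$ we have $F\Lambda=0$. The third block row of this equation says that $Q^{1/2}Z(z)R_1\Lambda$ equals $-f^*$ times the third block row of $\Lambda$, which does not depend on $z$. Hence \eqref{eq:design} applies. When the optimal gain is not unique, the price is set by the mixture of optimal gains whose data best support the certificate.

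\subsection{Contractive Ellipsoids}
The constraint $\left[\begin{smallmatrix}\lambda^2X&\theta Z\\ \star&X\end{smallmatrix}\right]\succeq0$ with $\lambda<1$ satisfies Assumption~\ref{as:stab} on any compact $\cZ$ with $X\succ0$. Containment of the ellipsoid in a polytope can be included in $\cZ$. The marginal case $\lambda=1$ used in \cite{source} is not covered.

Consider a scalar plant $(a,b)$ with $a>\lambda$ and $b>0$. Fix $X=1$ and minimize $-K$ over a compact interval with $(\lambda-a)/b$ in its interior. The LMI is then the pole constraint $|a+bK|\le\lambda$. The dual solution is $vv^\top/(2\lambda b)$ with $v=(1;-\lambda)$, and $\Gamma=2\sqrt{1-\lambda^2}/b$. In this example the lower bound concerns the gain itself, with no auxiliary certificate.

\section{Conclusion}

For SDPs of the form \eqref{eq:sdp} with a stability certificate and a safe start, under Gaussian noise and a known horizon, the true constraints can be maintained throughout learning at regret $O(\sqrt{T\log(1/\delta)})$ without probing. As $\delta\to0$ in the range \eqref{eq:range}, the best constant among safe steady learners is $\Gamma$, whether or not the SDP is degenerate. We leave open whether $\Gamma$ can be attained with lightweight primal-dual updates, and what the constant is when the horizon is unknown.

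\appendix
\section{Appendix}

By Assumption~\ref{as:stab} and compactness, feasible decisions satisfy
\begin{equation}\label{eq:stable}
\|A_z^j\|\le C\lambda^j,\qquad I\preceq\Sigma(z)\preceq CI,\qquad C^{-1}I\preceq\Omega(z)\preceq CI.
\end{equation}
The same bounds hold for $\tilde\theta$ at decisions feasible for $\tilde\theta$. On matrices obeying the first bound, solutions of Lyapunov equations depend on the closed-loop matrix in a Lipschitz way.

\subsection{Proof of Lemma \ref{lem:shift}}
\begin{proof}
Let $v=\max\{0,-\lambda_{\min}(F(\theta;z))\}$. For $\Lambda\in\cD$ we have $c^\top z-f^*\ge\langle\Lambda,F\rangle\ge-\kappa v$, so $\Psi(\theta;z)-f^*\ge\kappa v\ge0$. Equality on $\cZ^*$ is clear. If $\Psi(\theta;z)\le f^*+\kappa g$, then $v\le g$ and $c^\top z\le f^*+\kappa g$. Thus
\[
(\mu+g)F(\theta;\cS_g(z))=\mu F(\theta;z)+gF(\theta;\zs)\succeq0.
\]
The shift increases the cost by $\frac g{\mu+g}c^\top(\zs-z)\le\kappa g$.
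\end{proof}

\subsection{Proof of Lemma \ref{lem:price}}
\begin{proof}
At the point under consideration, put $P_i=L_iL_i^\top$ and $Q_i=R_i^\top Z^\top V^{-1}ZR_i$. For every vector $v$,
\begin{equation}\label{eq:worst}
\min_{\|\Delta\|_V\le r}v^\top\big(F_i(\theta+\Delta;z)-F_i(\theta;z)\big)v=-2r\sqrt{(v^\top P_iv)(v^\top Q_iv)}.
\end{equation}
This follows from the Cauchy--Schwarz inequality, with equality at a matrix $\Delta$ of rank at most one.

(a) Fix $\Lambda\in\cD$ and $i$, and put $p=\langle\Lambda_i,P_i\rangle$ and $q=\langle\Lambda_i,Q_i\rangle$. We claim that
\[
\langle\Lambda_i,F_i+\rho I\rangle\ge2r\sqrt{pq}.
\]
This is clear if $pq=0$. Otherwise we use a rank-one decomposition as in \cite{sturm}. The symmetric matrix $\Lambda_i^{1/2}(qP_i-pQ_i)\Lambda_i^{1/2}$ has trace zero. It therefore has zero diagonal in some orthonormal basis $(b_j)$: choose a unit vector on which its quadratic form vanishes, and repeat on the orthogonal complement. The vectors $v_j=\Lambda_i^{1/2}b_j$ satisfy $\sum_jv_jv_j^\top=\Lambda_i$ and $v_j^\top Q_iv_j=(q/p)v_j^\top P_iv_j$. By \eqref{eq:worst},
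\[
v_j^\top(F_i+\rho I)v_j\ge2r\sqrt{q/p}\;v_j^\top P_iv_j .
\]
Summing over $j$ proves the claim. Now sum over $i$, use the definition of $\cD$ and $\Tr\Lambda\le\kappa$, and maximize over $\Lambda$.

(b) For $\tau\in(0,\infty)^l$ put $E(\tau)=\operatorname{diag}(\tau_iP_i+\tau_i^{-1}Q_i)$. By \eqref{eq:worst} and $F(\theta;y)\succeq0$, we have $F(\theta+\Delta;y)\succeq-\|\Delta\|_VE(\tau)$. The function $\langle\Lambda,E(\tau)\rangle$ is convex in $\tau$ and linear on the compact convex set $\cD$. Sion's minimax theorem gives
\[
\inf_\tau\max_{\Lambda\in\cD}\langle\Lambda,E(\tau)\rangle=\max_{\Lambda\in\cD}\inf_\tau\langle\Lambda,E(\tau)\rangle=\pi(y,V).
\]
Choose $E=E(\tau)$ within $\epsilon$ of the infimum.

On block-diagonal symmetric matrices $D$, the value function $\nu(D)=\min\{c^\top z:z\in\cZ,\ F(\theta;z)\succeq D\}$ is convex and finite near $0$, and $\partial\nu(0)=\cD$. Its derivative in a direction $D$ is therefore $\max_{\cD}\langle\Lambda,D\rangle$ \cite[Theorem 23.4]{rockafellar}. For $D=E+\epsilon I$ this is at most $\pi(y,V)+(\kappa+1)\epsilon$. Take $a$ small, and let $z'$ attain $\nu(a(E+\epsilon I))$.
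\end{proof}

\subsection{Proof of Theorem \ref{th:rate}}

Call a block $b$ \emph{eligible} if its decision $z$ is feasible, its length $\ell_b$ is at least $\sqrt T$, and its initial state has norm at most $T^{1/5}$. Eligibility is determined at the start of the block. Put $H_b=\sum_{t\in b}x_tx_t^\top$ and $\Xi_b=\sum_{t\in b}w_tx_t^\top$.

\begin{lemma}[One Block]\label{lem:block}
For $T\ge T_0$, conditionally on the past, an eligible block satisfies
\begin{equation}\label{eq:block}
\|H_b/\ell_b-\Sigma(z)\|\le CT^{-1/20}\le\tfrac12,\qquad \|x_{\mathrm{end}}\|\le T^{1/5}
\end{equation}
with probability at least $1-e^{-T^{1/3}}$. For $q\ge1$, the conditional probability that \eqref{eq:block} holds and $\|\Xi_bH_b^{-1/2}\|_F^2>Cq$ is at most $e^{-q}$.
\end{lemma}
\begin{proof}
For a unit vector $v$, the quantity $f=(v^\top H_bv)^{1/2}$ is $C$-Lipschitz in the initial state and in the stacked noise, by \eqref{eq:stable}. From a zero initial state, $\mathbb Ef^2=\ell_bv^\top\Sigma v+O(1)$ and $\operatorname{Var}f\le C$. Gaussian concentration gives
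\[
|f-(\ell_bv^\top\Sigma v)^{1/2}|\le CT^{1/5}
\]
except with probability $2e^{-T^{2/5}}$. Divide by $\sqrt{\ell_b}\ge T^{1/4}$, and apply this to the coordinate vectors and their normalized pairwise sums. This proves the first bound. The final state is a vector of norm at most $C\lambda^{\ell_b}T^{1/5}$ plus a centered Gaussian vector with covariance at most $CI$. This proves the second.

For the last claim we use the method of mixtures \cite{abbasi}. For a fixed matrix $D$, the variable $\exp(\langle D,\Xi_b\rangle-\|D\|_{H_b}^2/2)$ has conditional mean one. Averaging over $D$ with independent $\mathcal N(0,1/\ell_b)$ entries shows that
\[
\det(I+H_b/\ell_b)^{-n/2}\exp\big(\tfrac12\|\Xi_b(H_b+\ell_bI)^{-1/2}\|_F^2\big)
\]
has conditional mean one. Under \eqref{eq:block}, the determinant is bounded and $H_b+\ell_bI\preceq3H_b$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
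We treat both budgets $T_1\in\{T,T/\beta\}$. For $T\ge T_0$ we have $\bar k\ge1$ and $T_1/(4N+4)\le\ell_{\bar k}\le T_1$.

Let $\cG$ be the event that every eligible block in the loop satisfies \eqref{eq:block} and $\|\Xi_bH_b^{-1/2}\|_F^2\le Cq$, where $q=q_k$ in phase $k\ge1$ and $q=q_{\bar k}$ in phase $0$. By Lemma~\ref{lem:block} and \eqref{eq:range},
\[
\mathbb P(\cG^c)\le\sqrt Te^{-T^{1/3}}+\delta e^{-3}\Big(1+\sum_{j\ge0}e^{-j}\Big)\le\delta/2.
\]
On $\cG$ we prove by induction that
\begin{equation}\label{eq:induct}
\cZ^*\subseteq\cC_k,\qquad \Psi(\theta;z)\le f^*+\kappa g_k\quad\text{for all }z\in\cC_k.
\end{equation}
For $k=0$ this follows from the choice of $g_0$. Suppose it holds up to $k$. By Lemma~\ref{lem:shift} and \eqref{eq:block}, all blocks through phase $k$ are eligible.

\emph{Estimation.} Let $\chi_k^2$ be the sum of $\|\Xi_bH_b^{-1/2}\|_F^2$ over the blocks of phases $0$ and $k$, so that $\chi_k^2\le Cq_k$. The matrix with columns $(\hat\theta_k-\theta)\varphi_t$ is the projection of the noise matrix onto the row space of the regressors. Within a block, $\varphi_t$ is a fixed linear function of $x_t$. That row space is therefore contained in the direct sum of the row spaces of the blockwise state matrices, and
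\[
\sum_t\|(\hat\theta_k-\theta)\varphi_t\|^2\le\chi_k^2.
\]
Define the affine map $d(z)=(\hat\theta_k-\theta)Z(z)$. Since $H_b\succeq\ell_bI/2$, we obtain $\|d\|_F\le C\chi_k/\sqrt{\ell_j}$ at the decisions of phase $j\in\{0,k\}$. By the spanner property, this bound extends to all of $\cS_{g_j}(\cC_j)$.

The set $\cS_{g_0}(\cZ)$ contains $\zs$, and $z=(1+g_0/\mu)\cS_{g_0}(z)-(g_0/\mu)\zs$. This proves the first of the bounds
\begin{equation}\label{eq:est}
\sup_{\cZ}\|d\|_F\le C\chi_k/\sqrt{\ell_0},\qquad \sup_{\cC_k}\|d\|_F\le C\chi_k/\sqrt{\ell_k}.
\end{equation}
For the second bound with $k\ge1$, write
\[
d(z)=d(\cS_{g_k}(z))+\frac{g_k}{\mu+g_k}\big(d(z)-d(\zs)\big).
\]
We have $g_k/\sqrt{\ell_0}\le1/\sqrt{\ell_k}$ once $128C_0^2q_0\le\ell_0$, which holds for $T\ge T_0$ by \eqref{eq:range}. The constant in \eqref{eq:est} does not depend on $C_0$. We may thus fix first $C_0$ and then $T_0$ so that $\|F(\hat\theta_k;z)-F(\theta;z)\|\le\varepsilon_k$ on $\cC_k$.

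\emph{Elimination.} It follows that $|\Psi(\hat\theta_k;z)-\Psi(\theta;z)|\le2\kappa\varepsilon_k$ on $\cC_k$. In particular, $\min_{\cC_k}\Psi(\hat\theta_k;\cdot)$ is within $2\kappa\varepsilon_k$ of $f^*$. Hence every point of $\cZ^*$ survives, and every survivor has $\Psi(\theta;z)\le f^*+8\kappa\varepsilon_k$. This proves \eqref{eq:induct} for $k+1$.

\emph{Regret.} On $\cG$ all decisions, including $z_{\mathrm f}$, are feasible. By Lemma~\ref{lem:shift}, the regret of the loop is at most
\begin{equation}\label{eq:loop}
2\kappa(N+1)\sum_{k\le\bar k}\ell_kg_k\le C\sqrt T+C\sqrt{T_1}\sum_{j\ge0}2^{-j/2}\sqrt{\beta^2+j}\le C\big(\sqrt T+\beta\sqrt{T_1}\big).
\end{equation}
The decision $z_{\mathrm f}$ costs at most $C\beta/\sqrt{T_1}$ per step. Taking $T_1=T$ gives the regret bound.

\emph{Stability.} An interval of length $j$ meets at most $2+j/\sqrt T$ blocks. By \eqref{eq:stable}, its transition matrix has norm at most $C^{2+j/\sqrt T}\lambda^j\le C^2((1+\lambda)/2)^j$ for $T\ge T_0$. This gives the state bound.

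The counts of gains and SDPs follow from $\bar k=O(\log T)$. For $T<T_0$, all claims hold after enlarging $C$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}
\begin{proof}
Put $h=\beta/\sqrt T$ and $V_t=\sum_{r<t}\varphi_r\varphi_r^\top$. Then $\beta\to\infty$ and $h\to0$. Fix $\epsilon\in(0,1/2)$ and $\eta>0$.

\emph{Step 1: a safe learner must satisfy the constraints of nearby plants.} Fix a matrix $\Delta$. For large $T$, the plant $\theta'=\theta+h\Delta$ lies in $\Theta$. Let $\tau$ be the first time at which $z_t$ is infeasible for $\theta'$, and define
\[
\mathcal A=\{\tau<T,\ \|\Delta\|_{V_\tau}\le(1-\epsilon)\sqrt T\}.
\]
The log-likelihood ratio of $\theta'$ to $\theta$ at time $t$ is $m_t-\langle m\rangle_t/2$, where
\[
m_t=h\sum_{r<t}w_r^\top\Delta\varphi_r,\qquad \langle m\rangle_t=h^2\|\Delta\|_{V_t}^2.
\]
On $\mathcal A$ we have $\langle m\rangle_\tau\le(1-\epsilon)^2\beta^2$. The increments of $m$ are conditionally Gaussian, so the exponential martingale inequality gives
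\[
\mathbb P_\theta(\mathcal A,\ m_\tau<-\epsilon\beta^2/2)\le e^{-\epsilon^2\beta^2/8}.
\]
On the rest of $\mathcal A$, the likelihood ratio at $\tau$ is at least $e^{-(1-\epsilon+\epsilon^2)\beta^2/2}$. Safety gives $\mathbb P_{\theta'}(\tau<T)\le\delta=e^{-\beta^2/2}$. Consequently,
\[
\mathbb P_\theta(\mathcal A)\le e^{-\epsilon^2\beta^2/8}+e^{-\epsilon(1-\epsilon)\beta^2/2}\to0.
\]
The matrices $V_t$ increase with $t$. Outside $\mathcal A$, therefore, $z_t$ is feasible for $\theta+h\Delta$ at every $t$ with $\|\Delta\|_{V_t/T}\le1-\epsilon$.

\emph{Step 2: passing to an ellipsoid.} Steadiness gives $\|V_T\|=O_p(T)$. Fix $D>0$ and $0<\rho\le\epsilon/\sqrt D$, and restrict to the event $\|V_T\|\le DT$. Apply Step~1 to each point of a finite $\rho$-net of the Frobenius ball of radius $\eta^{-1/2}$.

Put $W_t=\eta I+V_t/T$. If $\|\Delta\|_{W_t}\le1-2\epsilon$, then $\Delta$ lies in that ball, and its nearest net point $\Delta'$ satisfies $\|\Delta'\|_{V_t/T}\le1-\epsilon$. Outside an event of vanishing probability, we thus have $F(\theta+h\Delta;z_t)\succeq-Ch\rho I$ for all such $\Delta$ and all $t<T$. Lemma~\ref{lem:price}(a) yields
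\begin{equation}\label{eq:low}
\frac{\Reg_T}{\beta\sqrt T}\ge\frac{1-2\epsilon}T\sum_{t<T}\pi(z_t,W_t)-C\rho.
\end{equation}

\emph{Step 3: the information collected.} We show that, on the event that all decisions are feasible,
\begin{equation}\label{eq:ergodic}
\max_{t\le T}\Big\|V_t-\sum_{r<t}\Phi(z_r)\Big\|=o_p(T).
\end{equation}
Fix a symmetric matrix $Q$. For feasible $z$, let $P(z)$ solve $P=J^\top QJ+A_z^\top PA_z$ with $J=(I;K(z))$. For other $z$ put $P(z)=0$. On feasible points, $P$ is bounded and Lipschitz, and $\Tr P(z)=\langle Q,\Phi(z)\rangle$.

Write $P_t=P(z_t)$, and define the martingale differences
\[
\xi_t=2(\theta\varphi_t)^\top P_tw_t+w_t^\top P_tw_t-\Tr P_t.
\]
When $z_t$ is feasible,
\[
\varphi_t^\top Q\varphi_t-\langle Q,\Phi(z_t)\rangle=x_t^\top P_tx_t-x_{t+1}^\top P_tx_{t+1}+\xi_t+O\big(\|e_t\|\|x_t\|+\|e_t\|^2\big).
\]
After summation by parts, the first two terms on the right contribute at most
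\[
C\max_t\|x_t\|^2+C\sum_t\|z_{t+1}-z_t\|\|x_{t+1}\|^2.
\]
This and the probing terms are $o_p(T)$, by steadiness and the Cauchy--Schwarz inequality. The martingale $\sum\xi_t$ has predictable quadratic variation $O_p(T)$, so its maximum is $O_p(\sqrt T)$ by stopping and Doob's inequality. Letting $Q$ range over a basis proves \eqref{eq:ergodic}.

\emph{Step 4: conclusion.} It suffices to consider the event that all decisions are feasible and $\Reg_T\le\Gamma\beta\sqrt T$. There the gaps $c^\top z_t-f^*$ are nonnegative, with average at most $\Gamma h\to0$. Let $\bar z_t$ be the projection of $z_t$ onto $\cZ^*$. Compactness of the feasible set gives $T^{-1}\sum_t\|z_t-\bar z_t\|\to0$.

Put $\zeta(s)=\bar z_{\lfloor sT\rfloor}$. By \eqref{eq:ergodic} and the uniform continuity of $\Phi$ and $\pi$ on the relevant compact sets,
\[
\frac1T\sum_{t<T}\pi(z_t,W_t)=\int_0^1\pi\Big(\zeta(s),\eta I+\int_0^s\Phi(\zeta)\Big)ds+o_p(1)\ge\Gamma_\eta-o_p(1).
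\]
Insert this in \eqref{eq:low}. Since $D$ is arbitrarily large and $\eta,\epsilon,\rho$ are arbitrarily small, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:exact}}
\begin{proof}
Put $h=\beta/\sqrt T$ and $\chi=\chi_{\bar k}$. By \eqref{eq:range}, $\beta\le\sqrt2\,T^{1/10}$. The lengths $\ell_{\bar k}$ and $\ell$ are comparable. On $\cG$, the bounds \eqref{eq:est} give
\begin{equation}\label{eq:pilot}
\sup_{z\in\cP}\|(\tilde\theta-\theta)Z(z)\|_F\le C\chi/\sqrt\ell,\qquad \chi\le C\beta.
\end{equation}
Fix $C_1$ so that \eqref{eq:pilot} implies $\theta\in\tilde\Theta$. Since $\cC_{\bar k}\subseteq\cP$ and $Z$ is affine, every $\theta'\in\tilde\Theta$ satisfies
\begin{equation}\label{eq:omega}
\sup_{z\in\cZ}\|(\theta'-\tilde\theta)Z(z)\|_F\le\omega:=2C_1\beta T^{1/4}/\sqrt\ell\le C\beta^{3/2}T^{-1/4}\to0.
\end{equation}

\emph{Step 1: safety and steadiness.} Conditionally on the data up to $t_1$, the process
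\[
\exp\big((\mathrm{RSS}_t(\theta)-\mathrm{RSS}_t(\tilde\theta))/2\big)
\]
is a likelihood ratio, and hence a nonnegative martingale with mean one. By Ville's inequality, it ever exceeds $2/\delta$ with probability at most $\delta/2$. So with probability at least $1-\delta$, the event $\cG$ holds and $\theta\in\cU_t$ for all $t$. Every deployed decision is then feasible.

All blocks but the last have length at least $\sqrt T$. The total variation of $z_t$ is therefore $O(\sqrt T)$, and the state bound of Theorem~\ref{th:rate} holds on this event. This proves steadiness.

By Lemma~\ref{lem:block} and $\delta\to0$, the event $\cG'=\cG\cap\{\chi\le\beta^{1/10}\}$ has probability tending to one. We work on $\cG'$ from now on. If $V$ is a sum of at most $T$ matrices $Z(z)\Omega Z(z)^\top$ with $z\in\cP$ and $0\preceq\Omega\preceq CI$, then \eqref{eq:pilot} gives
\begin{equation}\label{eq:small}
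\|\tilde\theta-\theta\|_V\le C\chi\sqrt{T/\ell}\le C\beta^{3/5}.
\end{equation}

\emph{Step 2: the chosen plan passes all tests with probability tending to one.} In this step, let $V_t=\sum_{r=t_1}^{t-1}\varphi_r\varphi_r^\top$ and $\Xi_t=\sum_{r=t_1}^{t-1}w_r\varphi_r^\top$. For a block start $t$, the matrix $\tilde V_t$ is determined at time $t_1$. The martingale $r\mapsto\Xi_r(\tilde V_t^\dagger)^{1/2}$ has predictable quadratic variation $n\Tr(\tilde V_t^\dagger V_r)$. Stopping and Chebyshev's inequality give
\[
\mathbb P\Big(\|\Xi_t(\tilde V_t^\dagger)^{1/2}\|_F>\beta^{3/5},\ \Tr(\tilde V_t^\dagger V_t)\le2(n+m)\Big)\le2n(n+m)\beta^{-6/5}.
\]
There are at most $\lceil\beta\rceil$ block starts. With probability tending to one, therefore, none of these events occurs, every eligible block satisfies \eqref{eq:block}, and $\theta\in\cU_t$ for all $t$. Assume all of this, and suppose that the tests before $t$ were passed.

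The earlier decisions are then feasible for both $\theta$ and $\tilde\theta$, and their blocks are eligible. By \eqref{eq:pilot}, $\|\tilde\Sigma(z)-\Sigma(z)\|\le CT^{-1/20}$ at each of them. Together with \eqref{eq:block}, this gives
\[
(1-\alpha)\tilde V_t\preceq V_t\preceq(1+\alpha)\tilde V_t,\qquad \alpha=CT^{-1/20}.
\]
In particular, $\Tr(\tilde V_t^\dagger V_t)\le2(n+m)$, and the rows of $\Xi_t$ lie in the range of $\tilde V_t$. For $\theta'\in\cU_t$ and $D=\theta'-\tilde\theta$, we obtain from \eqref{eq:small} that
\[
\beta^2+2\log2\ \ge\ \|D\|_{V_t}^2-2\langle D,\Xi_t\rangle-2\langle DV_t,\theta-\tilde\theta\rangle\ \ge\ (1-\alpha)\|D\|_{\tilde V_t}^2-C\beta^{3/5}\|D\|_{\tilde V_t}.
\]
Since $\alpha\beta^{1/4}\to0$, it follows for large $T$ that
\[
\|D\|_{\tilde V_t}\le(1+C\alpha)\beta+C\beta^{3/5}\le\beta+\beta^{3/4}.
\]
Thus $\cU_t\subseteq\tilde\cU_t$, and the test at $t$ is passed as well.

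It remains to construct, on $\cG'$, an admissible plan with regret close to $\Gamma hT$. This plan serves only as a comparison in the minimization, so it may depend on $\theta$. From here on, constants may also depend on $\theta$.

\emph{Step 3: the information in a plan near $\cZ^*$.} We use decisions
\begin{equation}\label{eq:anchor}
z_t=(1-\sigma_t)y_t+\sigma_tz_t',\qquad y_t\in\cZ^*,\quad z'_t\in\cZ,\quad 0\le\sigma_t\le C_2\beta/\sqrt\ell,
\end{equation}
with $C_2$ a fixed constant. We call $y_t$ the anchor. These decisions lie in $\cP$, because $\cZ^*\subseteq\cC_{\bar k}$ and $\sigma_t\le T^{-1/4}$ for large $T$.

Suppose the plan is admissible before the block start $t$. Let $\theta'\in\tilde\cU_t$ and $D=\theta'-\tilde\theta$, and put $V_t^*=\sum_{r=t_1}^{t-1}\Phi(y_r)$. By \eqref{eq:omega}, uniformly in $r<t$,
\[
\|DZ(z_r)-DZ(y_r)\|_F\le2\sigma_r\omega,\qquad \tilde\Omega(z_r)-\Omega(y_r)\to0.
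\]
Minkowski's inequality and \eqref{eq:stable} give
\[
\|D\|_{V_t^*}\le(1+o(1))\|D\|_{\tilde V_t}+C\omega\Big(\sum_r\sigma_r^2\Big)^{1/2}.
\]
The last term is at most $CC_2\beta^3T^{-1/4}=o(\beta)$. Now put $\Delta=\theta'-\theta$. Using \eqref{eq:small}, \eqref{eq:omega}, and $\theta,\theta'\in\tilde\Theta$, we conclude that
\begin{equation}\label{eq:three}
\|\Delta\|_{V_t^*}\le(1+o(1))\beta,\qquad \sup_{\cZ}\|\Delta Z\|_F\le2\omega,\qquad \sup_{\cZ^*}\|\Delta Z\|_F\le2C_1\beta/\sqrt\ell.
\end{equation}

\emph{Step 4: a short opening.} Fix $\eta,\epsilon>0$ and a spanner $\bar y_0,\dots,\bar y_N$ of $\cZ^*$. Let $\Pi$ be the orthogonal projector onto the sum of the ranges of $Z(y)$, $y\in\cZ^*$. This sum is already spanned by the ranges of the $Z(\bar y_i)$. Hence $C_3\sum_i\Phi(\bar y_i)\succeq\Pi$ for some $C_3$.

Begin the plan with $j_0=\lceil C_3\eta T/\ell\rceil$ rounds. Each round has $N+1$ blocks, with anchors $\bar y_0,\dots,\bar y_N$. In round $j$, \eqref{eq:three} gives $\|\Delta Z(\bar y_i)\|_F\le C\beta/\sqrt{j\ell}$. For $j=1$ this follows from the third bound, and for $j\ge2$ from the first. Therefore
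\[
F(\theta';\bar y_i)\succeq-gI,\qquad g=C_4\beta/\sqrt{j\ell},
\]
where $C_4$ does not depend on $C_2$, $\eta$, or $\epsilon$. The second bound in \eqref{eq:three} gives $F(\theta';\zs)\succeq\mu I$ for large $T$.

The decision $\cS_g(\bar y_i)$ is thus feasible for every $\theta'\in\tilde\cU_t$, and we use it in that block. It has the form \eqref{eq:anchor} with $C_2=C_4/\mu$, and its excess cost is at most $\kappa g$. The regret of the opening is at most
\[
C\beta\sqrt{j_0\ell}\le(C\sqrt\eta+o(1))hT.
\]
For small $\eta$ the opening ends at a time $t_2<T$, and $V_{t_2}^*\succeq\eta T\Pi$.

\emph{Step 5: following a near-optimal schedule.} Since $\Gamma_\eta\le\Gamma$, there are a step function $\zeta$ and a partition $0=s_0<\dots<s_J=1$, with $\zeta=y^j$ on $[s_j,s_{j+1})$, such that
\[
\sum_{j<J}(s_{j+1}-s_j)\,\pi(y^j,W^j)\le\Gamma+\epsilon,\qquad W^j:=\eta I+\int_0^{s_j}\Phi(\zeta).
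\]
Lemma~\ref{lem:price}(b) provides $E^j,z'^j,a^j$ for each pair $(y^j,W^j)$. These finitely many objects do not depend on $T$. In a block that starts at $t=t_2+sT$ with $s\in[s_j,s_{j+1})$, use
\[
z_t=(1-\sigma)y^j+\sigma z'^j,\qquad \sigma=h/a^j.
\]
This has the form \eqref{eq:anchor} for large $T$, because $h=o(\beta/\sqrt\ell)$.

Rounding to blocks changes the duration of each piece by $O(\ell)=o(T)$. Also $\Phi=\Pi\Phi\Pi$ on $\cZ^*$. Hence $V_t^*\succeq(1-o(1))T\,\Pi W^j\Pi$, and \eqref{eq:three} gives $\|\Delta\Pi\|_{W^j}\le(1+o(1))h$. Since $\Delta Z(y^j)=\Delta\Pi Z(y^j)$, Lemma~\ref{lem:price}(b) and the second bound in \eqref{eq:three} yield
\begin{align*}
F(\theta';z_t)&=(1-\sigma)F(\theta+\Delta\Pi;y^j)+\sigma F(\theta';z'^j)\\
&\succeq-(1+o(1))hE^j+h(E^j+\epsilon I)-o(h)I\ \succeq\ 0
\end{align*}
for large $T$. By induction over the blocks, the plan is admissible. Its regret after $t_2$ is at most $(\Gamma+(\kappa+3)\epsilon+o(1))hT$.

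\emph{Step 6: conclusion.} The chosen plan costs at most $1$ more than this comparison plan. By Step~2, it is executed in full with probability tending to one. By \eqref{eq:loop}, the elimination loop costs at most $C\sqrt{\beta T}=o(hT)$. Hence, with probability tending to one,
\[
\Reg_T\le\big(\Gamma+C\sqrt\eta+(\kappa+3)\epsilon+o(1)\big)\beta\sqrt T.
\]
The numbers $\eta$ and $\epsilon$ are arbitrarily small. Theorem~\ref{th:lower}, which applies by Step~1, gives the matching lower bound.
\end{proof}

\subsection{Proof of Corollary \ref{cor:closed}}
\begin{proof}
We have $\Lambda_i^{1/2}=\Lambda_i(\Lambda_i^\dagger)^{1/2}$, so $\pi(z,V)$ does not depend on $z\in\cZ^*$. Write it as $\pi(V)$, and let $m(\eta)$ be the minimum in \eqref{eq:design}.

For any $\zeta$, the average $s^{-1}\int_0^s\Phi(\zeta)$ lies in $\operatorname{conv}\Phi(\cZ^*)$. By homogeneity, $\Gamma_\eta\ge\int_0^1s^{-1/2}m(\eta/s)\,ds$. Monotone convergence gives $\Gamma\ge2m(0+)$.

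Conversely, let $V$ attain $m(\eta)$. It is a convex combination of finitely many matrices $\Phi(z)$ with $z\in\cZ^*$. Cycling rapidly through these points makes $\int_0^s\Phi(\zeta)$ uniformly close to $sV$. Thus
\[
\Gamma_\eta\le\int_0^1\pi(\eta I+sV)\,ds\le\int_0^1s^{-1/2}\pi(\eta I+V)\,ds=2m(\eta).
\]
This proves \eqref{eq:design}. Formula \eqref{eq:unique} then follows from \eqref{eq:limit}.
\end{proof}

\end{document}
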